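# The Complexity of Maximum-Likelihood Decoding over Two Deletion Channels near the Shortest Supersequence Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $q$-ary word of length $n$ is sent over two independent deletion channels. The decoder of Sabary, Yaakobi, and Yucovich lists the shortest common supersequences (SCSs) of the two outputs and returns the most likely one. The list can be exponentially long, and this paper asks whether its best member can be found without it. We show that $O(n^3)$ arithmetic operations suffice, for all outputs and all alphabets. This gives exact maximum-likelihood (ML) decoding whenever $n$ equals the SCS length. If $n$ exceeds the SCS length by a single symbol, then exact ML decoding is NP-hard for every $q\ge4$. For these alphabets it is also NP-hard to find the most likely SCS of three outputs. If $n$ exceeds the SCS length of two outputs by $k$, then a word with at least $1-\varepsilon$ times the maximum likelihood can be found in time $(qn/\varepsilon)^{O(k+1)}$. Both algorithms extend, with polynomial overhead, to Varshamov–Tenengolts (VT) and shifted VT codes. Lastly, for two insertion channels, the longest common subsequence with the largest product of embedding numbers is found in polynomial time by submodular minimization.

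## I. Introduction

In *sequence reconstruction* a word has to be recovered from several noisy copies, as happens when a strand is read in a DNA storage system. The classical versions, Levenshtein's problem [1] and *trace reconstruction* [2], ask how many copies are needed. When the number of copies is fixed, the task is instead to compute the best estimate that they allow. For equiprobable codewords, the probability of failure is minimized by the *maximum-likelihood* (*ML*) decoder.

Sabary, Yaakobi, and Yucovich [3] studied this decoder for two deletion channels. Their procedure generates the *shortest common supersequences* (*SCSs*) of the two outputs and selects one that maximizes the product of the two *embedding numbers*. For two insertion channels the *longest common subsequences* (*LCSs*) are used instead. The procedure is described in [3] as quadratic. However, scoring $L$ candidates one at a time costs $O(Ln^2)$ operations (see also the extended version [4]), and $L$ can be exponential. The alternating patterns that cause decoding errors in [3] also multiply the candidates. For example, for the outputs $(012)^m$ and $(102)^m$, every word in $\{0102,1012\}^m$ is an SCS and every word in $\{02,12\}^m$ is an LCS.

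This raises the question studied here. *Can the most likely candidate be found without going through the list, and does it matter that the candidates are shortest?* The Viterbi algorithm does not settle it, since the likelihood of a word is a sum over all of its alignments with the outputs.

To our knowledge, the previous exact methods all enumerate candidates. Srinivasavaradhan et al. [5] pose ML decoding for a fixed number of deletion channels and note that no efficient method is known. They give continuous reformulations and a polynomial algorithm for the posterior of each single symbol, which is a different objective. The number of candidates was bounded by Greenberg [6] and by Alon et al. [7], and Lin [8] extended the bound of [7] to supersequences that are not shortest. Sopp et al. [9] enumerate the minimal common supersequences of two words with linear delay.

The answer is governed by the *excess* $k$, which is the transmitted length $n$ minus the SCS length. A small excess does not limit the number of deletions, as the example above shows. We prove the following for worst-case outputs.

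1. The most likely SCS of two words is computable with $O(n^3)$ arithmetic operations. This is exact ML decoding when $k=0$ (Theorem 4).
2. For every fixed $k$, ML decoding of two deletion channels has a fully polynomial approximation scheme (Theorem 5).
3. For $k=1$ and every $q\ge4$, exact ML decoding of two deletion channels is NP-hard (Theorem 8). With three channels this holds already for $k=0$ (Corollary 9).
4. The most likely LCS of two words is computable in polynomial time (Theorem 12).

Thus, for $q\ge 4$ and unless P = NP, the polynomial solvability in the first result survives neither one more symbol nor one more channel.

Section II fixes the notation. Section III states the decoding problems and proves the lemma behind both deletion algorithms. Section IV treats two deletion channels, Section V treats two insertion channels, and Section VI lists open problems.

## II. Definitions and Preliminaries

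Let $\Sigma_q$ be an alphabet of size $q\ge2$ and let $[n]=\{1,\dots,n\}$. For a word $x$, we write $x_{[i:j]}$ for $x_i\cdots x_j$ and $x_{>i}$ for the suffix after position $i$. The number of occurrences of a symbol $b$ in $x$ is $|x|_b$.

An *embedding* of $y$ in $x$ is a set of positions of $x$ whose symbols spell $y$. The number of embeddings is $\mathsf{Emb}(x;y)$. It is at most $2^{|x|}$, and the standard recursion computes it with $O(|x||y|)$ additions. The lengths of an SCS and of an LCS of $y,z$ are $\mathsf{SCS}(y,z)$ and $\mathsf{LCS}(y,z)$.

Given $x$, let $\lambda_y(i)$ be the length of the longest prefix of $y$ that is a subsequence of $x_{[1:i]}$. Position $i$ is a *$y$-gap* of $x$ if $\lambda_y(i)=\lambda_y(i-1)$, that is, if the leftmost embedding of $y$ skips it. This depends only on $x_{[1:i]}$. Erasing all the $y$-gaps of a word leaves a prefix of $y$.

A code $\mathcal C\subseteq\Sigma_q^n$ has a *trellis of width $\tau$* if it is recognized by a deterministic layered automaton with at most $\tau$ states per layer. We assume that the trellis is given and that a transition costs one operation. The whole space has width $1$. The binary VT code [10], defined by $\sum_i ix_i \bmod (n+1)$, has width $n+1$. The shifted VT code [11], defined by $\sum_i ix_i \bmod P$ and $\sum_i x_i \bmod 2$ with $P\le n+1$, has width $2P$.

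Maximizing a sum over alignments is also familiar from hidden Markov models. Finding the most probable string of such a model is NP-hard in general [12]. Brejová et al. [13] give conditions under which the most probable annotation can be found by summing within segments and maximizing over segmentations. Theorem 4 has the same form, and the work lies in showing that the likelihood of an SCS factors over suitable segments.

## III. The Deletion and Insertion Channels

Let $0<p<1$. The channel $\mathsf{Del}(p)$ deletes the symbols independently, each with probability $p$. The channel $\mathsf{Ins}(p)$ inserts, independently in each of the $|x|+1$ slots of $x$, $r$ uniform symbols with probability $(1-p)p^r$. In [3] a slot receives at most one symbol. We allow several because the objective used in [3] is then exactly the likelihood. The following claim is standard; see [3], [5].

**Claim 1.** *Given the outputs $y,z$ of two deletion channels, the ML decoder of $\mathcal C\subseteq\Sigma_q^n$ maximizes*
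$$W(x)=\mathsf{Emb}(x;y)\,\mathsf{Emb}(x;z)$$
*over $x\in\mathcal C$. For two insertion channels it maximizes $W^{\mathsf{ins}}(x)=\mathsf{Emb}(y;x)\,\mathsf{Emb}(z;x)$.*

*Proof.* The probability of receiving $y$ from $x$ is $p^{n-|y|}(1-p)^{|y|}\mathsf{Emb}(x;y)$ in the first case and $(1-p)^{n+1}(p/q)^{|y|-n}\mathsf{Emb}(y;x)$ in the second. Only the embedding numbers depend on $x$. ∎

The claim also holds when the two channels have different parameters. A *most likely SCS* is an SCS that maximizes $W$, and a *most likely LCS* is an LCS that maximizes $W^{\mathsf{ins}}$.

For deletions we write $k=n-\mathsf{SCS}(y,z)\ge0$ for the excess. The next lemma shows that any $k+1$ gaps of one output form a bottleneck for the embeddings of the other. It also holds with $y$ and $z$ exchanged.

**Lemma 2.** *Let $x\in\Sigma_q^n$ be a supersequence of $z$, and let $i_0<\dots<i_k$ be $z$-gaps of $x$. Let $\gamma(i)$ be the length of the longest prefix of $y$ that can be embedded in the positions $[i]\setminus\{i_0,\dots,i_k\}$, and put $j_r=\gamma(i_r-1)+1$. Then every embedding of $y$ in $x$ places the $j_r$-th symbol of $y$ at position $i_r$ for some $r$.*

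*Proof.* Erasing $i_0,\dots,i_k$ leaves a supersequence of $z$ of length $\mathsf{SCS}(y,z)-1$. It cannot contain $y$, so $\gamma(n)<|y|$.

Fix an embedding of $y$, and let $\phi(i)$ be the number of its positions in $[i]$. Since $\phi(0)=\gamma(0)$ and $\phi(n)>\gamma(n)$, there is a first $i$ with $\phi(i)>\gamma(i)$. For this $i$,
$$\phi(i)-1=\phi(i-1)=\gamma(i-1)=\gamma(i).$$
Hence the embedding places symbol number $\gamma(i-1)+1$ of $y$ at position $i$, and yet $\gamma$ does not increase at $i$. This is possible only if $i$ is one of the erased positions. ∎

## IV. Two Deletion Channels

### A. The most likely SCS

Here $n=\mathsf{SCS}(y,z)$, and $d=2n-|y|-|z|\le n$ is the total number of deletions. Let $S(i,j)=\mathsf{SCS}(y_{[1:i]},z_{[1:j]})$. A pair $(i,j)$ is *useful* if
$$S(i,j)+\mathsf{SCS}(y_{>i},z_{>j})=n.$$
A useful pair satisfies $i-j\le n-|z|$ and $j-i\le n-|y|$, so there are at most $(n+1)(d+1)$ of them.

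We define an acyclic graph on the useful pairs. A *$z$-edge* from $(i,j)$ to $(i',j')$, where $i\le i'$ and $j<j'$, has the label $v=z_{[j+1:j']}$ and the weight $\mathsf{Emb}(v;y_{[i+1:i']})$. It is present if the following conditions hold.

- **(E1)** The weight is positive and $S(i',j')=S(i,j)+|v|$.
- **(E2)** Either $(i,j)=(0,0)$, or $i\ge1$ and $S(i,j)=S(i-1,j)+1$.

The *$y$-edges* are defined symmetrically. A *full path* goes from $(0,0)$ to $(|y|,|z|)$. It spells the concatenation of its labels, and its weight is the product of the weights of its edges.

**Lemma 3.** *Every full path spells an SCS $x$ and has weight at most $W(x)$. Every SCS $x$ is spelled by a full path of weight exactly $W(x)$.*

*Proof.* By (E1), a full path spells a common supersequence of length $n$. Its weight counts some of the pairs of embeddings of $y$ and $z$ in this word. This proves the first statement.

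Let $x$ be an SCS. For every position $l$, the pair $(\lambda_y(l),\lambda_z(l))$ is useful and
$$S(\lambda_y(l),\lambda_z(l))=l, \tag{1}$$
since otherwise $x_{[1:l]}$ or $x_{>l}$ could be replaced by a shorter word. In particular, no position is both a $y$-gap and a $z$-gap.

Call $l$ *$y$-rigid* if every embedding of $y$ in $x$ has exactly $\lambda_y(l)$ positions in $[l]$, and define *$z$-rigid* likewise. We use two facts.

- By Lemma 2 with $k=0$, every $z$-gap is $y$-rigid and every $y$-gap is $z$-rigid.
- If $l$ is $z$-rigid and is not a $z$-gap, then $l-1$ is $z$-rigid. Indeed, every embedding of $z$ has at least $\lambda_z(l)-1=\lambda_z(l-1)$ positions in $[l-1]$, and none has more. The same holds for $y$.

Cut $x$ after each gap for which the next gap exists and is of the other type. Suppose that a cut follows the $z$-gap $l$, and let $l'$ be the next gap. Then $l$ is $y$-rigid and $l'$ is $z$-rigid. None of $l+1,\dots,l'$ is a $z$-gap, so $l$ is $z$-rigid too. The other case is symmetric. Thus every cut is rigid for both words, and both embedding numbers factor over the pieces.

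Each piece has gaps of at most one type. A piece without $z$-gaps equals the corresponding substring of $z$, so its factor in $W(x)$ is the weight of a $z$-edge. Condition (E1) follows from (1). Condition (E2) also follows from (1), because the piece either starts $x$ or comes right after a $z$-gap. The remaining pieces give $y$-edges in the same way. ∎

**Theorem 4.** *Let $y,z\in\Sigma_q^*$, $n=\mathsf{SCS}(y,z)$, and $d=2n-|y|-|z|$. A most likely SCS can be found with $O(n^2(d+1))=O(n^3)$ arithmetic operations on $O(n)$-bit integers. If $\mathcal C\subseteq\Sigma_q^n$ has a trellis of width $\tau$ and contains a common supersequence of $y,z$, then an ML codeword can be found with $O(\tau n^2(d+1))$ such operations.*

*Proof.* By Lemma 3, a full path of maximum weight spells a most likely SCS. The table $S$ and the useful pairs are found in $O(n^2)$ steps. It remains to bound the cost of computing the edges.

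The weight of a $z$-edge counts the lattice paths between its endpoints that use steps $(i,j)\to(i,j+1)$ and, when $y_{i+1}=z_{j+1}$, steps $(i,j)\to(i+1,j+1)$. No step increases $S(i,j)-j$. By (E1), this quantity is therefore constant along such a path. Each step decreases $\mathsf{SCS}(y_{>i},z_{>j})$ by at most one, and the last pair is useful, so all pairs on the path are useful.

Let $U_c$ be the set of useful pairs with $S(i,j)-j=c$. It follows that one path-counting sweep over $U_c$ gives all the $z$-edges that leave a given pair of $U_c$, with their weights. Since $S$ is nondecreasing in $i$, for each $j$ at most one pair of $U_c$ satisfies (E2). The number of $z$-edges and the cost of computing them are thus
$$O\Big((n+1)\sum_c|U_c|\Big)=O(n^2(d+1)).$$
The same holds for the $y$-edges. A heaviest path is then found by dynamic programming in increasing order of $S$.

For a code, attach a trellis state to every vertex. The labels of the $z$-edges leaving a vertex are prefixes of one word, so one run of the trellis per vertex and state serves all of them, and likewise for the $y$-edges. This multiplies the bound by $\tau$. ∎

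### B. Bounded excess

When $k>0$ the embedding numbers need not factor. However, Lemma 2 writes each of them as a sum of $k+1$ products. This is enough to apply the rounding technique for dynamic programs that goes back to [14].

**Theorem 5.** *Let $n=\mathsf{SCS}(y,z)+k$ and $0<\varepsilon<1$, and let $\mathcal C\subseteq\Sigma_q^n$ be a nonempty code with a trellis of width $\tau$. A codeword $x$ with*
$$W(x)\ge(1-\varepsilon)\max_{c\in\mathcal C}W(c)$$
*can be found deterministically in time $\tau\,(qn/\varepsilon)^{O(k+1)}$.*

*Proof.* We assign a *signature* to every word $u$ of length at most $n$. If $u$ has at most $k$ gaps of one of the two types, its signature is $u$ itself. Such a word is a prefix of $y$ or of $z$ with at most $k$ insertions, so there are $(qn)^{O(k+1)}$ of them.

Otherwise, let $i_0<\dots<i_k$ be the last $k+1$ $z$-gaps of $u$. The numbers $j_0,\dots,j_k$ of Lemma 2 depend only on $u$. Say that an embedding *hits* $r$ if it places the $j_r$-th symbol of $y$ at position $i_r$. Let $\alpha_r$ be the number of embeddings of $y_{[1:j_r]}$ in $u$ that hit $r$ and no smaller index, with $\alpha_r=0$ if $j_r>|y|$. The usual recursion, with the forbidden placements left out, computes $\alpha_r$. For $v\in\Sigma_q^{n-|u|}$, the sum
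$$F_y(u,v)=\sum_{r=0}^k\alpha_r\,\mathsf{Emb}(u_{>i_r}v;\,y_{>j_r})$$
counts the embeddings of $y$ in $uv$ that hit some index. Define $F_z(u,v)$ symmetrically. Then
$$W(uv)=F_y(u,v)\,F_z(u,v). \tag{2}$$
Indeed, if $uv$ is a common supersequence this is Lemma 2, and otherwise both sides are zero.

Let $\mu=\lceil\log_2(4n/\varepsilon)\rceil$. The signature of $u$ consists of its trellis state and of the following data, recorded also with $y$ and $z$ exchanged:

- the pairs $(i_r,j_r)$;
- the suffix $u_{>i_0}$;
- the bit length and the $\mu$ leading bits of each $\alpha_r$.

The suffix is a substring of $z$ with $k$ insertions. Hence there are at most $\tau(qn/\varepsilon)^{O(k+1)}$ signatures.

Suppose that $u,u'$ have the same length and signature. Then $uv\in\mathcal C$ if and only if $u'v\in\mathcal C$. Each coefficient $\alpha_r$ of $u'$ is at least $1-2^{1-\mu}$ times that of $u$, so (2) gives
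$$W(u'v)\ge\Big(1-\frac{\varepsilon}{2n}\Big)^2W(uv)\quad\text{for every }v.$$

The algorithm starts with the empty word and runs for $n$ rounds. In each round it extends every stored word by every symbol and keeps one word per signature. By induction, after round $l$ some stored word extends to a codeword whose value is at least $(1-\varepsilon/2n)^{2l}$ times the optimum. The best codeword stored at the end is therefore within a factor $1-\varepsilon$ of the optimum. ∎

### C. Hardness for excess one

We now show that the loss of $\varepsilon$ cannot be avoided unless P = NP. In the instances below, an embedding of $y$ skips one separator of $x$ and may do so anywhere. The likelihood is then a product of local terms multiplied by a sum of local terms. Trading the product against the sum encodes Subset Sum, which is NP-complete [15].

An instance consists of positive integers $w_1,\dots,w_s$ and $T\le w_*=\sum_jw_j$. It asks whether $w\cdot\xi=T$ for some $\xi\in\{0,1\}^s$. Put
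$$h=(s+\lceil\log_2w_*\rceil+h_0)^2,\quad H=h^4,\quad H_0=\lfloor2^{-21}H\rfloor-1,\quad \Delta=\binom Hh,\quad R=2^{22h},$$
where the absolute constant $h_0$ is large enough for all the estimates below. Then $s\le\sqrt h$, $w_*\le2^{\sqrt h}$, and $\Delta\ge h^{3h}$. Comparing binomial coefficients factor by factor gives
$$2^{-22h}\Delta\le\binom{H_0}h\le\binom{H_0+1}h\le2^{-21h}\Delta,\qquad\binom{2H}h\le2^{h+1}\Delta,\qquad\binom{3H+1}h\le4^h\Delta. \tag{3}$$
A quantity is *negligible* if its absolute value is at most $2^{O(h)}/\Delta$. Such a quantity is $o(1/R)$.

**Words that represent numbers.** We use four symbols: $a$, $b$, a *marker* $\#$, and a *separator* $\sigma$. For $v\in\{a,b\}^*$ let $\langle v\rangle=\mathsf{Emb}(v;a^hb)$. A symbol $b$ preceded by $r$ symbols $a$ contributes $\binom rh$ to $\langle v\rangle$.

For $h\le G\le H$ and $1\le N\le\binom Gh$, build the word $P(G,N)$ as follows. Start with $a^G$ and the remainder $N$. While the remainder is positive, subtract the largest $\binom rh$ that does not exceed it, and insert a $b$ after the $r$-th $a$. Then $\langle P(G,N)\rangle=N$. A step with $r\ge2h-1$ at least halves the remainder, and each smaller $r\geq h$ is used at most $h$ times. So $P(G,N)$ has at most $1+\log_2\Delta+h^2\le2h^2$ symbols $b$.

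Let $u=a^hb\#b$ and $e(g)=\mathsf{Emb}(g;u)$. For $g=\ell\#\rho$ and $g'=\ell'\#\rho'$ with $\ell,\rho,\ell',\rho'\in\{a,b\}^*$,
$$e(g)=\langle\ell\rangle\,|\rho|_b,\qquad e(gg')=\langle\ell\rangle\,|\rho\ell'\rho'|_b+\langle\ell\rho\ell'\rangle\,|\rho'|_b. \tag{4}$$

**The two outputs.** The integers $N_0,N_j,M_j$ will be chosen in Lemma 6. There are four kinds of *blocks*:

- the *head* $g_0=P(H_0,N_0)\#b$;
- the *spacer* $g_*=a^Hb\#b$;
- the *scales* $Q_j=P(H,M_j)\#b$ for $j\in[s]$;
- the *items* $P_jbb$ for $j\in[s]$, where $P_j=P(H,N_j)$.

Only the items have no marker. Let $m=3s+1$. Let $g_1,\dots,g_m$ be the block $g_*$ followed by the triples $Q_j,\ P_jbb,\ g_*$ for $j=1,\dots,s$. Define
$$y=(u\sigma)^{m-1}u,\qquad z=g_0\sigma g_1\sigma\cdots\sigma g_m,\qquad n=|z|+s\le h^5.$$
The word $y$ has $m$ markers and $z$ has $m+1-s$. Hence a common supersequence arises from $z$ by insertions of which at least $s-1$ are markers. Conversely, inserting a marker before the last $b$ of all items but one makes $m$ blocks contain $u$, and so gives a supersequence of $y$. Thus $n=\mathsf{SCS}(y,z)+1$.

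A word is *proper* if it is obtained from $z$ by inserting one marker into each item. Let $x$ be proper, with blocks $g'_0,\dots,g'_m$. An embedding of $z$ must use all symbols of $x$ other than markers, so $\mathsf{Emb}(x;z)=1$. An embedding of $y$ omits exactly one separator. Therefore
$$W(x)=\sum_{i=1}^m e(g'_{i-1}g'_i)\prod_{l\ne i-1,i}e(g'_l). \tag{5}$$
For $\xi\in\{0,1\}^s$, let $x^\xi$ be the proper word in which item $j$ becomes $I_j^{\xi_j}$, where
$$I_j^0=P_jb\#b,\qquad I_j^1=P_j\#bb,\qquad e(I_j^0)=N_j+\Delta,\qquad e(I_j^1)=2N_j.$$

**Lemma 6.** *Let $\psi(t)=\exp(-t/R)\,(R-T+t)$. One can compute, in time polynomial in $h$, integers*
$$1\le N_0\le\binom{H_0}h,\qquad(1-h^{-3})\Delta\le N_j<\Delta,\qquad4^{-h}\Delta\le M_j\le\Delta$$
*such that $W(x^\xi)/\Gamma-\psi(w\cdot\xi)$ is negligible for all $\xi$, where $\Gamma>0$ does not depend on $\xi$.*

*Proof.* Put $\kappa(g,g')=\Delta\,e(gg')/(e(g)e(g'))$ and
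$$\omega_j=\kappa(Q_j,I_j^1)+\kappa(I_j^1,g_*)-\kappa(Q_j,I_j^0)-\kappa(I_j^0,g_*).$$
Let $K$ be the value of $\sum_{i=2}^m\kappa(g'_{i-1},g'_i)$ for $\xi=0$. By (5), up to a factor independent of $\xi$, the value $W(x^\xi)$ equals
$$\prod_{j=1}^s\Big(\frac{2N_j}{N_j+\Delta}\Big)^{\xi_j}\cdot\Big(\kappa(g_0,g_*)+K+\sum_{j=1}^s\omega_j\xi_j\Big). \tag{6}$$
By (3) and (4), any two blocks of $x^\xi$ satisfy $e(gg')\le2^{h+o(h)}\Delta$. We choose the parameters in three steps.

*Step 1: the numbers $N_j$.* Let $N_j$ be an integer within $1$ of $\Delta/(2\exp(w_j/R)-1)$. This real number is less than $\Delta$ by an amount between $w_j\Delta/R$ and $3w_j\Delta/R$, so $N_j$ lies in the stated range. Moreover, $2N_j/(N_j+\Delta)-\exp(-w_j/R)$ is negligible.

*Step 2: the numbers $M_j$.* For $I=\ell\#\rho\in\{I_j^0,I_j^1\}$, formula (4) gives
$$\kappa(Q_j,I)=\frac{\Delta\,(1+|I|_b+|\rho|_b)}{e(I)}+\frac\Delta{M_j}\cdot\frac{\langle a^Hb\ell\rangle}{\langle\ell\rangle}.$$
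Hence $\omega_j=\Delta X_j/M_j+Y_j$, where $X_j,Y_j$ are rational numbers that do not depend on $M_j$ and have absolute value at most $2^{h+o(h)}$. With $N^*=\langle a^HP_j\rangle$ and $\Delta^*=\binom{2H}h$,
$$X_j=\frac{\Delta+N^*}{N_j}-\frac{\Delta+N^*+\Delta^*}{N_j+\Delta}=\frac{\Delta^2+N^*\Delta-N_j\Delta^*}{N_j(N_j+\Delta)}.$$
The ratio $\binom{H+r}h/\binom rh$ decreases in $r\ge h$. Summing over the symbols $b$ of $P_j$ gives $N^*\ge N_j\Delta^*/\Delta$, and so $X_j\ge1/2$. Set
$$M_j=\Big\lceil\frac{\Delta X_j}{3^hw_j-Y_j}\Big\rceil.$$
The bounds on $X_j,Y_j,w_j$ give $4^{-h}\Delta\le M_j\le\Delta$. The rounding has relative error $O(4^h/\Delta)$, so $\omega_j-3^hw_j$ is negligible.

*Step 3: the number $N_0$.* The value $K$ is now fixed. No two scales are adjacent, so $K\le m\,4^h2^{h+o(h)}\le9^h$. By (4),
$$\kappa(g_0,g_*)=4+\frac D{N_0},\qquad D=\binom{H_0}h+\binom{H_0+H}h\in[\Delta,\,2^{h+2}\Delta].$$
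Set $N_0=\lceil D/(3^h(R-T)-K-4)\rceil$. The denominator lies between $3^hR/2$ and $3^hR$. Thus $\Delta/(3^hR)\le N_0\le\Delta/R\le\binom{H_0}h$, and $\kappa(g_0,g_*)+K-3^h(R-T)$ is negligible.

With these choices, (6) equals $3^h\psi(w\cdot\xi)$ up to a negligible term. All the computations need only polynomially many bits. ∎

It remains to rule out the other common supersequences. Since $\binom{H-1}h=(1-h^{-3})\Delta$, the word $P_j$ ends with $ba$. Its symbols $b$ other than the last contribute at most $h^{-3}\Delta$ in total. In $I_j^1$ the marker may be exchanged with the preceding $a$ without changing $W$, because $a$ and $\#$ are never adjacent in $y$. We identify words that differ only by such exchanges.

**Lemma 7.** *Over any alphabet that contains $a,b,\#,\sigma$, every word of length $n$ that maximizes $W$ is of the form $x^\xi$.*

*Proof.* For $i\in[m]$ let $\pi_i=M_j$ if $g_i$ is the scale $Q_j$, and $\pi_i=\Delta$ otherwise. Put $\Pi=\prod_{i=1}^m\pi_i$. Let $F$ be the term $i=1$ of (5) for the word $x^0$. Since $e(g_0g_*)\ge\Delta$ and $e(I_j^0)\ge\Delta$, we have $W(x^0)\ge F\ge\Pi$.

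Let $x$ be any common supersequence of length $n$, and fix a way of obtaining it from $z$ by $s$ insertions. At most one inserted symbol is not a marker, and we call it *foreign*. An embedding of $y$ in $x$ is *early* if its first marker is preceded in $x$ by at most $H_0+1$ symbols $a$.

*There are at most $2^{-2h}\Pi$ early embeddings.* The word $y$ has fewer than $4m$ symbols other than $a$. Fix their positions, in one of at most $n^{4m}\le2^h$ ways. The $m-1$ chosen separators cut $x$ into $m$ *zones*. The symbols $a$ of a zone can be placed in $\binom rh$ ways, where $r$ is the number of symbols $a$ in the zone before its first chosen $b$.

At most two separators of $z$ are not chosen. Call $i\in[m]$ *good* if the separators of $z$ next to $g_i$ are chosen and $g_i$ receives no foreign symbol. The number $\beta$ of indices that are not good is at most $5$. Each good index gives a zone other than the first, and exactly $\beta$ zones remain. The zones contribute as follows.

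- The zone of a good index $i$ contributes at most $\pi_i$. The bound $\Delta$ is clear. In a scale $Q_j$, the first chosen $b$ is not the last $b$ of the block, so it belongs to $P(H,M_j)$ and $\binom rh\le M_j$.
- The first zone contributes at most $\binom{H_0+1}h\le2^{-21h}\Delta$.
- Each of the other $\beta-1$ zones meets at most three blocks and contributes at most $\binom{3H+1}h\le4^h\Delta$.

Since $\pi_i\ge4^{-h}\Delta$ for all $i$, the number of early embeddings is at most
$$2^h\cdot2^{-21h}\cdot4^{4h}\cdot4^{5h}\,\Pi=2^{-2h}\Pi.$$

*If an embedding is not early, then $x$ is proper and the embedding omits the first separator.* If $x$ has only $m$ markers, then every embedding uses the first of them. That marker comes no later than the marker of $g_0$, so the embedding is early. Hence all $s$ inserted symbols are markers, and $x$ has exactly $m$ separators. An embedding that uses the first separator is again early. So the embedding uses all the other separators, and each of the blocks $2,\dots,m$ contains a marker. Thus every item has received exactly one marker.

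If $x$ is not proper, then all embeddings of $y$ are early. Since $\mathsf{Emb}(x;z)\le\binom ns\le2^h$, we get $W(x)\le2^{-h}\Pi<F$.

Finally, let $x$ be proper but not of the form $x^\xi$. Then some item has either no $b$ or at least three symbols $b$ after its marker. Such a block has $e\le(2h^2+2)h^{-3}\Delta\le3\Delta/h$. No position of the marker in item $j$ gives more than $e(I_j^0)$, so the term $i=1$ of (5) is at most $3F/h$. The other terms count only early embeddings. Hence $W(x)\le3F/h+2^{-2h}\Pi<F$. ∎

**Theorem 8.** *For every fixed $q\ge4$, it is NP-hard to find a word of $\Sigma_q^n$ that maximizes $\mathsf{Emb}(x;y)\,\mathsf{Emb}(x;z)$, even when $n=\mathsf{SCS}(y,z)+1$.*

*Proof.* The words $y,z$ are built in polynomial time, and by Lemma 7 every maximizer is some $x^\xi$. We have $\psi'(t)=\exp(-t/R)(T-t)/R$. Hence $\psi(T)-\psi(t)\ge1/(4R)$ for every integer $t\ne T$ in $[0,w_*]$. The error in Lemma 6 is $o(1/R)$. So if the Subset Sum instance has a solution, then every maximizer satisfies $w\cdot\xi=T$. Reading $\xi$ from a maximizer and testing this equality decides the instance. ∎

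**Corollary 9.** *For all fixed $t\ge3$ and $q\ge4$, it is NP-hard to find an SCS of $t$ words over $\Sigma_q$ that maximizes the product of the $t$ embedding numbers.*

*Proof.* Add $t-2$ copies of $\#^{m+1}$ to the words $y,z$ above. A common supersequence contains $m+1$ markers and the $n-m-1$ symbols of $z$ that are not markers. The words $x^\xi$ show that length $n$ is attained. Thus every SCS has length $n$ and exactly $m+1$ markers, and each new embedding number equals $1$. The candidates include all $x^\xi$, so the maximizers are those of Theorem 8. ∎

## V. Two Insertion Channels

In this section $n=\mathsf{LCS}(y,z)\ge1$. In place of a factorization, we show that the LCSs form a distributive lattice on which $\log W^{\mathsf{ins}}$ is supermodular. Two known results are used.

- **Daykin's inequality** (a case of the four functions theorem [16]). Any subsets $\mathcal A,\mathcal B$ of a finite distributive lattice satisfy $|\mathcal A||\mathcal B|\le|\mathcal A\vee\mathcal B||\mathcal A\wedge\mathcal B|$. Here $\mathcal A\vee\mathcal B$ and $\mathcal A\wedge\mathcal B$ are the sets of pairwise joins and meets.
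- **Submodular minimization** [17]. Let $\mathcal F\subseteq2^V$ be closed under union and intersection. Suppose that we know its smallest member and, for each $v\in V$, its smallest member containing $v$. Let $f:\mathcal F\to\mathbb Z$ be given by an oracle and satisfy $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$. Then $f$ can be minimized in strongly polynomial time.

An *alignment* is a sequence $A=((i_r,j_r))_{r\in[n]}$ with $y_{i_r}=z_{j_r}$ in which both coordinates strictly increase. It spells an LCS, and $W^{\mathsf{ins}}(x)$ is the number of alignments that spell $x$.

Let $L_r$ be the set of pairs that occur in place $r$ of some alignment. No two pairs of $L_r$ satisfy $i<i'$ and $j<j'$. Otherwise the first $r$ pairs of one alignment and the last $n-r+1$ pairs of the other would give a common subsequence of length $n+1$. Hence $L_r$ is totally ordered by
$$(i,j)\sqsubseteq(i',j')\iff i\le i'\ \text{ and }\ j\ge j'.$$
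The larger of two pairs is $(\max(i,i'),\min(j,j'))$, and the smaller is $(\min(i,i'),\max(j,j'))$. So the placewise maximum and minimum of two alignments are alignments, and the alignments form a distributive lattice. This order is familiar from the study of highest and lowest optimal alignments; see [18]. Our task is to transfer it from alignments to words.

Split the chain $L_r$ into maximal intervals on which the matched symbol is constant, and number them $1,2,\dots$ in order. Let $c_r(A)$ be the number of the interval that contains the $r$-th pair of $A$, and put $c(A)=(c_1(A),\dots,c_n(A))$. Each $c_r$ is monotone, so $c$ takes joins and meets to coordinatewise maxima and minima. The exchange argument in the next proof is due to Greenberg [6, proof of Lemma 5].

**Lemma 10.** *Two alignments $A,A'$ spell the same word if and only if $c(A)=c(A')$.*

*Proof.* The vector $c(A)$ determines every symbol of the word. Conversely, let $A=((i_r,j_r))$ and $A'=((i'_r,j'_r))$ spell the same word. Then $((i_r,j'_r))$ and $((i'_r,j_r))$ are alignments too. If $i_r\ne i'_r$ and $j_r\ne j'_r$, then $L_r$ contains all four corners of a rectangle. One corner is smaller than another in both coordinates, which is impossible.

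So the two $r$-th pairs share a coordinate. Every pair between them in $L_r$ shares this coordinate, and hence has the same symbol. Therefore $c_r(A)=c_r(A')$. ∎

We may now write $c(x)$ for an LCS $x$. Let $V$ be the set of pairs $(r,l)$ such that $L_r$ has an interval numbered $l$, so that $|V|\le n|y||z|$. Represent $x$ by the set
$$X=\{(r,l)\in V:\ l\le c_r(x)\},$$
and write $W^{\mathsf{ins}}(X)$ for $W^{\mathsf{ins}}(x)$. These sets form a family $\mathcal F$ that is in bijection with the LCSs and is closed under union and intersection. The next lemma is an instance of the principle that log-supermodularity is preserved by taking marginals [19].

**Lemma 11.** *For all $X,Y\in\mathcal F$,*
$$W^{\mathsf{ins}}(X)\,W^{\mathsf{ins}}(Y)\le W^{\mathsf{ins}}(X\cup Y)\,W^{\mathsf{ins}}(X\cap Y).$$

*Proof.* Let $\mathcal A$ and $\mathcal B$ be the sets of alignments that spell the words of $X$ and $Y$. By Lemma 10, $c$ is constant on each of them. Since $c$ preserves joins and meets, every member of $\mathcal A\vee\mathcal B$ spells the word of $X\cup Y$, and every member of $\mathcal A\wedge\mathcal B$ spells the word of $X\cap Y$. Daykin's inequality gives the result. ∎

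**Theorem 12.** *For any alphabet and any words $y,z$, an LCS that maximizes $\mathsf{Emb}(y;x)\,\mathsf{Emb}(z;x)$ can be found in polynomial time. In particular, ML decoding of $\Sigma_q^n$ over two copies of $\mathsf{Ins}(p)$ takes polynomial time whenever $\mathsf{LCS}(y,z)=n$.*

*Proof.* The sets $L_r$ are read from the LCS tables of the prefixes and of the suffixes. Alignments are the paths through the layers $L_1,\dots,L_n$ along which both coordinates increase. The smallest member of $\mathcal F$ has $c=(1,\dots,1)$. In the smallest member that contains $(r,l)$, coordinate $r'$ is the minimum of $c_{r'}(A)$ over the alignments with $c_r(A)\ge l$. It is found by reachability in the layered graph.

By Lemma 11, $-\log W^{\mathsf{ins}}$ is submodular, and it remains to replace it by an integer-valued function. Let $N=|y|+|z|$ and $B=2^N(2|V|^2+3)$. Let $g(X)$ be an integer within $1$ of $B\log_2W^{\mathsf{ins}}(X)$, computed by a fixed polynomial-time procedure. Define
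$$f(X)=-g(X)-2|X|^2.$$
The submodular inequality is trivial for comparable sets. For incomparable $X,Y$, Lemma 11 gives
$$f(X)+f(Y)-f(X\cup Y)-f(X\cap Y)\ge-4+4\,|X\setminus Y|\,|Y\setminus X|\ge0.$$
Hence $f$ can be minimized in polynomial time.

The values of $W^{\mathsf{ins}}$ on $\mathcal F$ are integers in $[1,2^N]$. If $W^{\mathsf{ins}}(Y)>W^{\mathsf{ins}}(X)$, then their binary logarithms differ by at least $2^{-N}$, and so
$$f(Y)-f(X)\le-2^{-N}B+2+2|V|^2<0.$$
Every minimizer of $f$ therefore represents a most likely LCS. ∎

## VI. Conclusion

The most likely SCS and the most likely LCS of two words can be computed in polynomial time, although both may have exponentially many competitors. For deletions and $q\ge4$, one extra symbol makes exact decoding NP-hard, while every fixed excess admits an approximation scheme. The hard instances are far from typical channel outputs, and they say nothing about average-case complexity. The following problems are not resolved here.

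1. Decide whether Theorem 8 holds for $q=2$ and $q=3$.
2. Decide whether the running time in Theorem 5 can be made polynomial of degree independent of $k$, with a factor that depends only on $k$.
3. Reduce the bound of Theorem 4 to $O(n^2)$ operations.
4. For two insertion channels, treat the case $n<\mathsf{LCS}(y,z)$ and the case of VT codes.
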